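# Doubly Exponential Complexity of an Inertial Projection Method for Variational Inequalities with Inertia Above One Third

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we determine the cost of raising the inertial factor above $1/3$ in the projection method of Izuchukwu and Shehu. We consider unconstrained Lipschitz variational inequalities in $\mathbb{R}^N$ with a Minty solution, a constant step parameter, and a start from rest within unit distance of that solution. For a constant inertial factor $\theta\le 1/3$, the number of iterations needed to reach a given residual is bounded independently of $N$. For every $\theta\in(1/3,1)$, we prove that it is $\exp(\exp(\Theta(N)))$ in the worst case, for each fixed sufficiently large Lipschitz constant and sufficiently small tolerance. The worst-case distance of the iterates from the solution has the same order. Both lower bounds hold for monotone mappings. The one on the distance holds even for strongly monotone mappings whose condition number is independent of $N$. We also treat variable inertial factors.

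**Keywords** Inertial methods · Variational inequalities · Projection-type methods · Lower bounds · Nested convex sets

## 1 Introduction

Let $C\subset\mathbb{R}^N$ be nonempty, closed and convex, and let $F:\mathbb{R}^N\rightrightarrows\mathbb{R}^N$ have nonempty values. The variational inequality problem asks for $x^*\in C$ and $u\in F(x^*)$ with

$$\langle u,y-x^*\rangle\ge0\quad\forall y\in C.\tag{1}$$

A point $x^*\in C$ is a *Minty solution* if $\langle w,y-x^*\rangle\ge 0$ for all $y\in C$ and $w\in F(y)$. When such a point exists, monotonicity can be dispensed with by generating half-spaces that contain it and projecting onto their intersection (see Ye and He 2015; Burachik and Díaz Millán 2016; He et al. 2019). Izuchukwu and Shehu (2021, Algorithm 3.2) added inertia to this scheme. With a constant step parameter, their method reads as follows.

**Algorithm 1.1.**

**Step 0.** Fix $\gamma,\sigma\in(0,1)$, $\rho>0$, $\{\theta_n\}\subset[0,1)$ and $x_0,x_1\in\mathbb{R}^N$. Put $C_1=\mathbb{R}^N$ and $n=1$.

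**Step 1.** Put $v_n=x_n+\theta_n(x_n-x_{n-1})$, take $u_n\in F(v_n)$ and put $y_n=P_C(v_n-\rho u_n)$. Stop if $y_n=v_n$.

**Step 2.** Find the largest $\alpha_n\in\{\gamma,\gamma^2,\dots\}$ for which $z_n=\alpha_ny_n+(1-\alpha_n)v_n$ admits $w_n\in F(z_n)$ with
$$\langle w_n,v_n-y_n\rangle\ge\sigma\langle u_n,v_n-y_n\rangle.$$

**Step 3.** If $n\ge2$, put $C_n=\{y:\langle w_n,y-z_n\rangle\le0\}$. Compute $x_{n+1}=P_{C_1\cap\dots\cap C_n}(v_n)$, increase $n$ by one and return to Step 1.

If $\theta_n\to\theta$, the condition that Izuchukwu and Shehu impose on the inertial factors amounts to $\theta<1/3$. This bound goes back to Alvarez and Attouch (2001). Half of their test cases, however, use $\theta_n=(n-1)/(n+4)$, and the method performs well on them. This raises the question of what happens above $1/3$. Later inertial methods for nonmonotone problems, such as that of Tuyen et al. (2024), come with convergence theorems, but we know of no lower bound for Algorithm 1.1.

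For methods that store no half-spaces, bad examples usually come from rotations. Cortild and Peypouquet (2025) use planar rotations to test the sharpness of conditions for inertial fixed point iterations. Goujaud et al. (2023) construct cycles of the heavy-ball method. Pasechnyuk-Vilensky and Takáč (2026) construct geometrically growing heavy-ball trajectories, and show that dimension five already gives the worst rate for Polyak's tuning. Algorithm 1.1 is different because its iterates never re-enter a region that has been cut off. For instance, an outward spiral in the plane eventually leaves every half-plane.

Without inertia, projections onto nested convex sets never move away from a common point of the sets. The length of their path has a bound depending on the dimension (Manselli and Pucci 1991), and Argue et al. (2018) announce a result of Angel, Bubeck and Nazarov that the worst length is exponential in $N$.

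Our aim is to show that inertia above $1/3$ has a much larger effect. Let $C=\mathbb{R}^N$, and let $x_0=x_1$ lie within unit distance of a Minty solution. For a constant factor $\theta\in(1/3,1)$ and all large $N$, we prove the following, with constants independent of $N$.

- On a strongly monotone Lipschitz problem, the iterates can grow geometrically for $e^{bN}$ steps (Theorem 4.5). This also holds for $\theta_n=(n-1)/(n+4)$.
- On a monotone Lipschitz problem, the residual can stay above a positive constant for $\exp(e^{bN})$ steps (Theorem 4.6).
- The distance to the Minty solution never exceeds $\exp(e^{O(N)})$. For a fixed Lipschitz constant and tolerance, neither does the number of iterations (Theorems 5.2 and 5.3).

For $\theta\le1/3$ both quantities are bounded independently of $N$. Thus $1/3$ is the exact limit of any guarantee that is uniform in the dimension.

Section 2 collects the tools we need. Section 3 defines the worst-case quantities and treats $\theta\le1/3$. The lower bounds are proved in Section 4 and the upper bounds in Section 5. Section 6 contains concluding remarks.

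## 2 Preliminaries

We write $\mathbb{B}$ for the closed unit ball, $|E|$ for the volume of $E$, and $[t]_+=\max\{t,0\}$. The projection onto a nonempty closed convex set $K$ satisfies

$$\langle v-P_Kv,\,y-P_Kv\rangle\le0\quad\forall y\in K.\tag{2}$$

In particular,

$$\|P_Kv\|^2+\|v-P_Kv\|^2\le\|v\|^2\quad\text{if }0\in K.\tag{3}$$

With any sequence $\{x_n\}$ we associate

$$d_n=x_n-x_{n-1},\qquad v_n=x_n+\theta_nd_n,\qquad g_{n+1}=v_n-x_{n+1}.\tag{4}$$

Thus $d_{n+1}=\theta_nd_n-g_{n+1}$. Following Attouch and Cabot (2019), put

$$t_n=1+\sum_{l\ge n}\prod_{j=n}^l\theta_j .$$

When these sums are finite, $t_n=1+\theta_nt_{n+1}$. If $\theta_n\le\bar\theta<1$ for all $n$, then $1\le t_n\le1/(1-\bar\theta)$.

A single-valued mapping $F$ is *$\mu$-strongly monotone* if $\langle F(x)-F(y),x-y\rangle\ge\mu\|x-y\|^2$ for all $x,y$. The case $\mu=0$ is monotonicity.

**Lemma 2.1** (Johnson and Lindenstrauss 1984) *There is an absolute constant $\kappa_0$ with the following property. Let $x_1,\dots,x_T$, $T\ge2$, be vectors in a real Hilbert space, let $\delta\in(0,1)$, and let $N\ge\kappa_0\delta^{-2}\log T$. Then there is a linear map $\Pi$ from their span to $\mathbb{R}^N$ such that*
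$$|\langle\Pi x_k,\Pi x_l\rangle-\langle x_k,x_l\rangle|\le\delta\|x_k\|\|x_l\|\quad\forall k,l.$$

This form follows by polarization from the usual one, applied to the points $\pm x_k/\|x_k\|$ with $x_k\neq0$.

The next lemma is a standard interpolation argument (compare Ryu et al. 2020). It uses the theorem of Kirszbraun (1934): a Lipschitz map from a subset of $\mathbb{R}^N$ to $\mathbb{R}^N$ extends to $\mathbb{R}^N$ with the same Lipschitz constant.

**Lemma 2.2** *Let $\mu\in(0,1]$, $\mu'\in[0,1]$ and $\mathcal G\subset\mathbb{R}^N\times\mathbb{R}^N$. Suppose that*
$$\langle G-G',p-p'\rangle\ge\mu\|G-G'\|^2+\mu'\|p-p'\|^2\quad\forall(p,G),(p',G')\in\mathcal G.\tag{5}$$
*Then $\mathcal G$ lies in the graph of a $(2/\mu)$-Lipschitz, $\mu'$-strongly monotone mapping on $\mathbb{R}^N$.*

*Proof* By (5),
$$\|(p-\mu G)-(p'-\mu G')\|^2\le(1-2\mu\mu')\|p-p'\|^2\le(1-\mu\mu')^2\|p-p'\|^2.$$
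Hence $p\mapsto p-\mu G$ is well defined and extends to a $(1-\mu\mu')$-Lipschitz map $S$ on $\mathbb{R}^N$. The mapping $(\mathrm{Id}-S)/\mu$ has the required properties. □

## 3 The Method and Its Complexity

From now on Algorithm 1.1 is run with $C=\mathbb{R}^N$, a single-valued $F$, and $x_0=x_1$. The *parameters* $\gamma,\sigma,\rho,\{\theta_n\}$ are fixed. Step 2 then takes the form

$$z_n=v_n-\alpha_n\rho u_n,\qquad\langle F(z_n),u_n\rangle\ge\sigma\|u_n\|^2.\tag{6}$$

Let $\mathcal P_N(L)$ be the set of pairs $(F,x_1)$ such that $F:\mathbb{R}^N\to\mathbb{R}^N$ is $L$-Lipschitz, the origin is a Minty solution, and $\|x_1\|\le1$. Define

$$A_N(L)=\sup_{\mathcal P_N(L)}\ \sup_n\|x_n\|,\qquad I_N(L,\varepsilon)=\sup_{\mathcal P_N(L)}\ \inf\{n:\|F(v_n)\|\le\varepsilon\}.$$

*Remark 3.1* In this setting, the second method of Izuchukwu and Shehu (2021, Algorithm 3.3) is Algorithm 1.1 with $\sigma$ replaced by $\sigma\rho/2$. All our results therefore apply to it when $\sigma\rho<2$.

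**Lemma 3.2** *Let $(F,x_1)\in\mathcal P_N(L)$. Then Algorithm 1.1 is well defined and $0\in C_n$ for all $n$. If $\|F(v_n)\|>\varepsilon$ for all $n\le m$, then*
$$(m-1)a^2\varepsilon^2\le\sum_{n=2}^{m}\|g_{n+1}\|^2,\qquad\text{where }a=\frac{\sigma\gamma\min\{\rho,(1-\sigma)/L\}}{1+\rho L}.$$

*Proof* The test (6) succeeds whenever $\alpha_n\rho L\le1-\sigma$. So the linesearch terminates with $\alpha_n\rho\ge\gamma\min\{\rho,(1-\sigma)/L\}$. The Minty inequality at $z_n$ gives $0\in C_n$. For $n\ge2$, the inclusion $x_{n+1}\in C_n$ yields
$$\langle w_n,g_{n+1}\rangle\ge\langle w_n,v_n-z_n\rangle\ge\alpha_n\rho\sigma\|u_n\|^2 .$$
Since $\|w_n\|\le(1+\rho L)\|u_n\|$, we obtain $\|g_{n+1}\|\ge a\|u_n\|$. Squaring and summing completes the proof. □

The following bounds come from the Lyapunov function of Alvarez and Attouch (2001). We include them to locate the threshold exactly.

**Proposition 3.3** *Let $\{\theta_n\}$ be nondecreasing with limit $\theta\le1/3$. Then $A_N(L)\le\sqrt{3/2}$. For $\varepsilon\in(0,1]$, we have $I_N(L,\varepsilon)=O(\varepsilon^{-2})$ if $\theta<1/3$, and $I_N(L,\varepsilon)=O(\varepsilon^{-4})$ if $\theta=1/3$. The implied constants depend only on $L$ and the parameters.*

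*Proof* We have
$$\begin{aligned}\|v_n\|^2&=(1+\theta_n)\|x_n\|^2-\theta_n\|x_{n-1}\|^2+\theta_n(1+\theta_n)\|d_n\|^2,\\ \|g_{n+1}\|^2&=(1-\theta_n)\|d_{n+1}\|^2-\theta_n(1-\theta_n)\|d_n\|^2+\theta_n\|d_{n+1}-d_n\|^2 .\end{aligned}$$
By (3), the quantity $\mathcal E_n=\|x_n\|^2-\theta_n\|x_{n-1}\|^2+2\theta_n\|d_n\|^2$ therefore satisfies
$$\mathcal E_{n+1}\le\mathcal E_n-(1-3\theta)\|d_{n+1}\|^2-\theta_n\|d_{n+1}-d_n\|^2 .$$
As $\mathcal E_1\le1$, we get $\|x_n\|^2\le1+\|x_{n-1}\|^2/3$. Hence $\|x_n\|^2\le3/2$ and $\mathcal E_n\ge-1/2$.

If $\theta<1/3$, it follows that $\sum\|d_n\|^2=O(1)$. If $\theta=1/3$, it follows that $\sum\|d_{n+1}-d_n\|^2=O(1)$, and so
$$\sum_{n=2}^m\|d_n\|^2=\langle d_m,x_m\rangle-\sum_{n=1}^{m-1}\langle d_{n+1}-d_n,x_n\rangle=O(\sqrt m).$$
Now use $\|g_{n+1}\|\le\|d_n\|+\|d_{n+1}\|$ in Lemma 3.2. □

For the lower bounds we shall choose the trajectory first and the mapping afterwards.

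**Lemma 3.4** *Let $x_0=x_1=x_2,x_3,\dots,x_T$ be points of $\mathbb{R}^N$, where $T\ge3$. Suppose that, for $3\le n\le T$,*

(a) *$g_n\ne0$, and $\langle g_n,x_m-x_n\rangle\le0$ whenever $n<m\le T$;*

(b) *$\gamma\rho F(x_n+g_n)=g_n$ and $\gamma\rho F(x_n)=\beta_ng_n$ for some $\beta_n\ge\sigma$.*

*Then these points are the iterates of Algorithm 1.1 started at $x_0=x_1$.*

*Proof* Suppose that the algorithm has produced $x_0,\dots,x_{n-1}$, where $3\le n\le T$. Since $v_{n-1}=x_n+g_n$, the first trial point of the linesearch is $x_n$, and it passes the test (6) by (b). Thus $C_{n-1}=\{y:\langle g_n,y-x_n\rangle\le0\}$. The projection of $v_{n-1}$ onto $C_{n-1}$ is $x_n$. By (a), this point lies in all earlier half-spaces, so it is also the projection onto their intersection.

To start the induction, note that $v_1=v_2$. The first iteration therefore does not stop and its linesearch succeeds. It returns $x_2=v_1$ because $C_1=\mathbb{R}^N$. □

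## 4 Lower Bounds for Algorithm 1.1

We first build a divergent trajectory in a Hilbert space. It satisfies all the required inequalities with margins proportional to the norms of the vectors involved. Lemma 2.1 then places exponentially many of its points in $\mathbb{R}^N$.

**Assumption 4.1** The sequence $\{\theta_n\}\subset[0,1)$ converges to some $\theta\in(1/3,1]$. Moreover, $\theta_n>0$ for $n\ge3$, and $t_n<\infty$ for all $n$.

This assumption is in force throughout the section. The condition on $t_n$ is automatic when $\theta<1$. In that case we write $S_\theta=[\theta,\theta/(1-\theta)]$.

For $q\in(0,1)$ and $k\in\mathbb{Z}$, put
$$R(k)=q^{k^2},\qquad B(k)=-R(k)+(1+\theta)R(k+1)-\theta R(k+2).$$

**Lemma 4.2** *There exist $q\in(0,1)$ and $\lambda$ with $0<\lambda<B(0)$ such that*

(a) *$B(k)+B(-k)\le2qB(0)$ for all $k\ge1$;*

(b) *$\sup_{k\ge1}B(k)<\lambda$;*

(c) *if $\theta<1$, then $\sup\{(1+s)B(k)-sB(k-1):k\ge0,\ s\in S_\theta\}<\lambda$.*

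*Proof* Write $q=e^{-\eta}$. Then $B(0)=(3\theta-1)\eta+O(\eta^2)$. Since $\theta>1/3$, for small $\eta>0$ we have $B(0)>0$ and $4\theta q^3\ge1+\theta$. It suffices to prove (a), and to prove (b) and (c) with $B(0)$ in place of $\lambda$. We shall use the identity
$$R(k+j)+R(k-j)=2q^{k^2+j^2}\cosh(2jk\eta).$$

(a) We have $B(k)+B(-k)=2q^{k^2}\chi(2k\eta)$, where
$$\chi(t)=-1+(1+\theta)q\cosh t-\theta q^4\cosh2t .$$
For $t\ge0$, $\chi'(t)=q\sinh t\,(1+\theta-4\theta q^3\cosh t)\le0$. Hence $\chi(2k\eta)\le\chi(0)=B(0)$, which gives (a).

(b) Put $\Delta(k)=R(k)-R(k+1)$, which is positive for $k\ge0$, and
$$Z(k)=\Delta(k)-\Delta(k-1)=2q^{k^2}(1-q\cosh2k\eta).$$
Then $B(k)=\theta Z(k+1)-(1-\theta)\Delta(k)$. Let $k\ge1$. If $Z(k+1)\le0$, then $B(k)\le0$. Otherwise $Z(1)>\dots>Z(k+1)>0$, so $\Delta(k)>\Delta(0)$ and $B(k)<B(0)$. Since $B(k)\to0$, the supremum is also smaller than $B(0)$.

(c) Let $U(k)=B(k)-\theta B(k-1)$. Expanding gives
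$$U(k)=\theta R(k-1)-(1+\theta+\theta^2)\Delta(k)-\theta R(k+2)=V(k+1)-V(k),$$
where $V(k)=q^{k^2}(1+\theta^2-2\theta q\cosh2k\eta)$.

Let $k\ge0$. If $V(k)\ge0$, then $V(k+1)\le V(k)$, so $U(k)\le0$. If $V(k)<0$, then $\cosh2k\eta>(1+\theta^2)/(2\theta)$, that is, $2k\eta>\log(1/\theta)$. Uniformly over such $k$,
$$U(k)\le e^{-\eta(k-1)^2}=o(\eta)\quad\text{as }\eta\to0.$$
So for small $\eta$ we have $U(k)\le(1-\theta)B(0)/2$ for all $k\ge0$.

The expression in (c) is affine in $s$. It is at most $B(0)$ at $s=0$, and it equals $U(k)/(1-\theta)\le B(0)/2$ at $s=\theta/(1-\theta)$. On $S_\theta$ it is therefore at most $(1+\theta)B(0)/2<B(0)$. □

The last step of the next proof appends a decaying coordinate so that the trajectory starts from rest. Pasechnyuk-Vilensky and Takáč (2026) use an extra coordinate for the same purpose for the heavy-ball method.

**Lemma 4.3** *There exist $r>1$, $c,\kappa>0$ and a sequence $x_0=x_1=x_2,x_3,\dots$ in a real Hilbert space such that $\|x_n\|,\|g_n\|\le\kappa r^n$ and the following hold for $n,m\ge3$:*

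$$\langle g_n,x_n\rangle\ge cr^{2n};\tag{7}$$

$$\langle g_n,x_n-x_m\rangle\ge cr^{n+m}\qquad(n<m);\tag{8}$$

$$\langle g_n-g_m,\;x_n+ig_n-x_m-jg_m\rangle\ge cr^{2m}\qquad(n<m,\ \ i,j\in\{0,1\});\tag{9}$$

$$\|sx_m+s'x_{m-1}\|^2\ge c(s^2+s'^2)r^{2m}\qquad(s,s'\in\mathbb{R}).\tag{10}$$

*If $\theta<1$, then in addition*

$$\langle g_n,x_n-x_m-sd_m\rangle\ge cr^{n+m}\qquad(n\le m,\ \ s\in S_\theta).\tag{11}$$

*Proof* The constant $c$ may decrease from one step to the next. References to (11) are to be ignored when $\theta=1$.

*Step 1: a self-similar sequence.* Take $q,\lambda$ from Lemma 4.2. Let $\psi_n\in L^2(\mathbb{R})$, $n\in\mathbb{Z}$, be the function $t\mapsto q^{2(t-n)^2}$ divided by its norm. Then $\langle\psi_n,\psi_m\rangle=R(m-n)$. We work in $L^2(\mathbb{R})\oplus\mathbb{R}^2$, and let $e,f$ be an orthonormal basis of the second summand.

For $r>1$, define $H>0$ by $H^2(1-1/r)(1-\theta/r)=\lambda$, and put
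$$\xi_n=r^n(\psi_n+He),\qquad\zeta_n=(1+\theta)\xi_{n-1}-\theta\xi_{n-2}-\xi_n .$$
Thus
$$r^{-n}\zeta_n=-\psi_n+\frac{1+\theta}{r}\psi_{n-1}-\frac{\theta}{r^2}\psi_{n-2}-\frac\lambda He ,$$
and $\|\zeta_n\|=r^n\|\zeta_0\|$. As $r\downarrow1$ we have $H\to\infty$ and, uniformly in $n,m\in\mathbb{Z}$,
$$\begin{aligned}\langle\zeta_n,\xi_m\rangle&=r^{n+m}\big(B(m-n)-\lambda+o(1)\big),\\ \langle\zeta_n,\zeta_m\rangle&=r^{n+m}\big(W(m-n)+o(1)\big).\end{aligned}\tag{12}$$
Here $W(k)=-B(k)+(1+\theta)B(k-1)-\theta B(k-2)$, which tends to zero as $|k|\to\infty$.

We claim that, for $r$ close to one, (7)–(11) hold with $(\xi_n,\zeta_n)$ in place of $(x_n,g_n)$.

Put $D=B(0)-\lambda>0$. Then (7) follows from (12). By (12) and Lemma 4.2(b),(c), we have $\langle\zeta_n,\xi_m\rangle\le-cr^{n+m}$ for $m>n$, and
$$\langle\zeta_n,(1+s)\xi_m-s\xi_{m-1}\rangle\le-cr^{n+m}\qquad(m\ge n,\ s\in S_\theta).$$
Together with (7), these give (8) and (11). The Gram matrix of $\psi_m,\psi_{m-1}$ has smallest eigenvalue $1-q$, which gives (10).

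For (9), let $k=m-n\ge1$. Lemma 4.2(a) gives $B(k)+B(-k)-2\lambda\le2qD$. Hence
$$\begin{aligned}\langle\zeta_n-\zeta_m,\xi_n-\xi_m\rangle&\ge D(r^{2n}+r^{2m}-2qr^{n+m})-o(1)r^{2m}\\&\ge\big((1-q)D-o(1)\big)r^{2m}.\end{aligned}$$
It remains to add $\langle\zeta_n-\zeta_m,i\zeta_n-j\zeta_m\rangle$. This term is nonnegative if $i=j$. It is also nonnegative if $(i,j)=(0,1)$, because $\|\zeta_m\|\ge\|\zeta_n\|$. If $(i,j)=(1,0)$, we use $\|\zeta_n\|^2=r^{-k}\|\zeta_n\|\|\zeta_m\|$ to get
$$\|\zeta_n\|^2-\langle\zeta_n,\zeta_m\rangle\ge-(1-r^{-k})|\langle\zeta_n,\zeta_m\rangle|\ge-o(1)r^{2m}.$$
The last inequality follows from (12), since $W(k)\to0$ implies $\sup_{k\ge1}(1-r^{-k})|W(k)|\to0$ as $r\downarrow1$. This proves the claim. We now fix $r$, and with it $H$.

*Step 2: variable inertial factors.* The required sequence has $d_2=0$, so the value of $\theta_2$ is immaterial and we may take $\theta_2=0$. For $n\ge3$, put
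$$\zeta_n'=\xi_{n-1}+\theta_{n-1}(\xi_{n-1}-\xi_{n-2})-\xi_n .$$
Then $\|\zeta'_n-\zeta_n\|=o(r^n)$ as $n\to\infty$. So there is $n_0\ge3$ such that the pairs $(\xi_n,\zeta'_n)$ satisfy (7)–(9) and (11) whenever $n>n_0$. Inequality (10) is unaffected.

Now fix $n\le n_0$ and let $m\to\infty$. Since $R(k)\to0$,
$$-r^{-m}\langle\zeta_n',\xi_m\rangle\to-H\langle\zeta'_n,e\rangle=H^2r^n(1-1/r)(1-\theta_{n-1}/r)>0 .$$
Thus the left side of (8), divided by $r^m$, has a positive limit. For (11) this limit is multiplied by $1+s-s/r\ge1$, and the convergence is uniform on $S_\theta$. The left side of (9) is at least $\langle\zeta'_m,\xi_m\rangle-O(r^m)$.

Consequently, for some $c>0$, all the inequalities hold apart from finitely many choices of the indices, each with $n\le n_0$.

*Step 3: starting from rest.* Put $\delta_2=0$ and
$$a_n=[n_0+1-n]_+,\qquad\delta_n=\theta_{n-1}\delta_{n-1}+a_n\qquad(n\ge3).$$
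By Assumption 4.1, $\delta_n>0$ for $n\ge3$, and $\sum_{n\ge n_0}\delta_n=t_{n_0}\delta_{n_0}<\infty$. Let $h_n=\sum_{l>n}\delta_l$. For $M>0$, define
$$x_n=\xi_n+Mh_nf\quad(n\ge2),\qquad x_0=x_1=x_2 .$$
Then $g_n=\zeta'_n+Ma_nf$ for $n\ge3$.

The new coordinate does not decrease the left side of (10). To the left sides of (7), (8), (9) and (11) it adds $M^2$ times
$$a_nh_n,\qquad a_n(h_n-h_m),\qquad(a_n-a_m)(h_n+ia_n-h_m-ja_m),\qquad a_n(h_n-h_m+s\delta_m),$$
respectively. For $3\le n<m$ we have
$$h_n-h_m-a_m\ge\delta_m-a_m=\theta_{m-1}\delta_{m-1}>0.$$
So all four quantities are nonnegative. For each fixed choice of indices with $n\le n_0$ they are positive, uniformly in $s\in S_\theta$. A large $M$ therefore repairs the finitely many exceptions from Step 2 and preserves all other inequalities. The norm bounds hold for a suitable $\kappa$. □

**Lemma 4.4** *There exist $r>1$ and $b,c,\kappa>0$, depending only on $\{\theta_n\}$, with the following property. For all large $N$ and $T=\lceil e^{bN}\rceil$, there are points $x_0=x_1=x_2,x_3,\dots,x_T$ in $\mathbb{R}^N$ with $\|x_1\|\le1$ that satisfy the conclusions of Lemma 4.3 for all indices up to $T$.*

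*Proof* Apply Lemma 2.1 to the first $T$ points of Lemma 4.3. The linear map $\Pi$ preserves the relations (4).

The left sides of (8) and (11) are combinations, with bounded coefficients, of a bounded number of products $\langle x_k,x_l\rangle$ with $k\le n$ and $l\le m$. They therefore change by $O(\delta r^{n+m})$. Likewise, the left sides of (7), (9) and (10) change by $O(\delta r^{2n})$, $O(\delta r^{2m})$ and $O(\delta(s^2+s'^2)r^{2m})$. The implied constants do not depend on $T$.

Hence one fixed small $\delta$ preserves all the inequalities with $c/2$ in place of $c$, and the norm bounds with a larger $\kappa$. Take $b=\delta^2/(2\kappa_0)$. Finally, multiply all points by a constant independent of $N$ to obtain $\|x_1\|\le1$. □

We can now prove the two main theorems of this section. In both, the constants depend only on the parameters of the algorithm. The mappings are monotone and continuous, so every solution is a Minty solution. They thus meet all the hypotheses that Izuchukwu and Shehu place on the problem.

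**Theorem 4.5** *Under Assumption 4.1, there exist $r>1$ and $b,c_0,\mu_0,L_0>0$ with the following property. For all large $N$, there are a $\mu_0$-strongly monotone, $L_0$-Lipschitz mapping $F:\mathbb{R}^N\to\mathbb{R}^N$ with $F(0)=0$ and a point $x_0=x_1\in\mathbb{B}$ for which Algorithm 1.1 gives*
$$\|x_n\|\ge c_0r^n\qquad\text{for }3\le n\le\lceil e^{bN}\rceil .$$

*Proof* Take the points of Lemma 4.4. By (7) and the norm bounds,
$$\|x_n\|\ge(c/\kappa)r^n,\qquad\|g_n\|\ge(c/\kappa)r^n\qquad(3\le n\le T).\tag{13}$$
Choose $\beta\in[\sigma,1)$ with $16(1-\beta)\kappa^2\le c$. Let $\mathcal G$ consist of $(0,0)$ and the elements
$$(x_n+g_n,\ g_n),\qquad(x_n,\ \beta g_n)\qquad(3\le n\le T).$$
We say that these two elements have index $n$, and that $(0,0)$ has index $0$.

Consider distinct elements $(p,G)$ and $(p',G')$ with indices $n\le m$. We bound $\langle G-G',p-p'\rangle$ from below in three cases.

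- If $n=0$, it is at least $\beta cr^{2m}$, by (7).
- If $n=m$, it equals $(1-\beta)\|g_m\|^2\ge(1-\beta)(c/\kappa)^2r^{2m}$.
- If $3\le n<m$, it differs from the left side of (9) by at most $8(1-\beta)\kappa^2r^{2m}$. So it is at least $cr^{2m}/2$.

In every case $\|G-G'\|^2+\|p-p'\|^2\le20\kappa^2r^{2m}$. Hence (5) holds with some $\mu=\mu'>0$ independent of $N$.

Let $F$ be the mapping of Lemma 2.2 divided by $\gamma\rho$. By (8) and Lemma 3.4, the algorithm generates $x_0,\dots,x_T$. The conclusion follows from (13). □

Next we keep the iterates far from the solution after they have been carried there.

**Theorem 4.6** *Let Assumption 4.1 hold with $\theta<1$. Then there exist $b_0,\varepsilon_0,L_0>0$ with the following property. For all large $N$, there are a monotone, $L_0$-Lipschitz mapping $F:\mathbb{R}^N\to\mathbb{R}^N$ with $F(0)=0$ and a point $x_0=x_1\in\mathbb{B}$ for which Algorithm 1.1 gives*
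$$\min\{\|F(x_n)\|,\|F(v_n)\|\}>\varepsilon_0\qquad\text{for }1\le n\le\exp(e^{b_0N}).$$

*Proof* Start with the points $x_0,\dots,x_T$, the number $\beta$ and the set $\mathcal G$ from the preceding proof. Let $\bar p$ be the point of the line $x_T+\mathbb{R}d_T$ nearest to the origin. By (10), $\|\bar p\|\ge\sqrt{c/2}\,r^T$. The unit vector $\nu=\bar p/\|\bar p\|$ is orthogonal to $d_T$.

Put $T'=\lfloor r^{T/2}\rfloor$, which exceeds $T$ for large $N$. Continue the sequence by
$$x_m=v_{m-1}-\nu\qquad(T<m\le T'),$$
so that $g_m=\nu$. With $\tau=1/(1-\sup_n\theta_n)$, the recursion $d_m=\theta_{m-1}d_{m-1}-\nu$ gives
$$x_m=x_T+s_md_T-l_m\nu,\qquad\theta_T\le s_m\le t_T-1,\qquad0<l_m\le\tau T',$$
where $l_m$ increases with $m$.

Call $x_m$ and $x_m+\nu$, for $T<m\le T'$, the *new points*. As $N\to\infty$, we have $\theta_T\to\theta$ and $t_T-1\to\theta/(1-\theta)$, while $\|d_T\|\le2\kappa r^T$. So all new points lie within distance $o(r^T)$ of the segment $x_T+S_\theta d_T$. By (11), for large $N$ every new point $p'$ satisfies
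$$\langle g_n,x_n-p'\rangle\ge\tfrac c2\,r^{n+T}\quad(3\le n\le T),\qquad\langle\nu,p'\rangle\ge\|\bar p\|-o(r^T)\ge1.\tag{14}$$
Also $\langle\nu,x_m-x_n\rangle=l_n-l_m\le0$ for $T<n<m\le T'$. Hence the extended sequence satisfies condition (a) of Lemma 3.4.

Add to $\mathcal G$ the element $(p',\nu)$ for each new point $p'$. We check (5) with $\mu'=0$. For two new elements both sides vanish. For a new element and $(0,0)$, it follows from the second part of (14). For a new element and an old element $(p,G)$ of index $n\ge3$, (14) gives, for large $N$,
$$\langle G-\nu,p-p'\rangle\ge\tfrac{\beta c}2r^{n+T}-\|p\|\ge\tfrac{\beta c}2r^{n+T}-2\kappa r^n\ge\tfrac{\beta c}4r^{2n},$$
whereas $\|G-\nu\|\le(\kappa+1)r^n$. Thus (5) holds with $\mu'=0$ and some $\mu>0$ independent of $N$.

Let $F$ be the mapping of Lemma 2.2 divided by $\gamma\rho$. By Lemma 3.4, the algorithm generates $x_0,\dots,x_{T'}$. For $1\le n<T'$, each of $\gamma\rho F(x_n)$ and $\gamma\rho F(v_n)$ equals $\nu$, $g_k$ or $\beta g_k$ for some $3\le k\le T$. By (13), its norm is at least $\min\{1,\beta c/\kappa\}$. Finally, $T'>\exp(e^{bN/2})$ for large $N$, so we may take $b_0=b/2$. □

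*Remark 4.7* Izuchukwu and Shehu (2021, Section 6) test two sequences of inertial factors. The first, $\theta_n=(2n-1)/(8n)$, increases to $1/4$ and is covered by Proposition 3.3. The second, $\theta_n=(n-1)/(n+4)$, satisfies Assumption 4.1 with $\theta=1$, since $\prod_{j=n}^l\theta_j=O(l^{-5})$ for fixed $n$. Theorem 4.5 therefore applies to it.

## 5 Upper Bounds for Algorithm 1.1

We now show that doubly exponential growth is the worst possible when $\sup_n\theta_n<1$. The proof compares the iterates with a moving centre of the rescaled sets. Centroids and volumes are familiar tools for following nested convex bodies (see Argue et al. 2018). Here we average the centroids of parallel bodies over a sequence of scales. The resulting centre moves little, and few deep cuts pass close to it.

**Lemma 5.1** *Let $Q_1\supset Q_2\supset\cdots$ be nonempty compact convex subsets of $\mathbb{B}\subset\mathbb{R}^N$. Let $\ell_n$ be affine functions with $\|\nabla\ell_n\|=1$ and $\ell_n\le0$ on $Q_{n+1}$, and put $\delta_n=[\max_{Q_n}\ell_n]_+$. Then there are points $c_n\in Q_n$ such that, for every $M\ge1$,*
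$$\sum_n\|c_{n+1}-c_n\|\le8N^2,\qquad\sum_{n\in J}\delta_n^2\le32N^2(16M)^N,$$
*where $J=\{n:\ell_n(c_{n+1})>-M\delta_n\}$.*

*Proof* Put $s_i=2^{1-Ni}$ for $i\ge0$. For $i\ge1$, let $c_n^i$ be the centroid of $E_n^i=Q_n+s_i\mathbb{B}\subset2\mathbb{B}$.

We first recall why $c^i_n\in Q_n$. The function $\frac12\min\{\operatorname{dist}(y,Q_n)^2-s_i^2,0\}$ is Lipschitz with compact support, so its gradient has integral zero. Almost everywhere, this gradient equals $y-P_{Q_n}y$ on $E_n^i$ and zero outside. Thus $c_n^i$ is the mean of $P_{Q_n}y$ over $E_n^i$, and it lies in $Q_n$.

Define
$$c_n=\sum_{i\ge1}2^{-i}c_n^i\in Q_n,\qquad V_n^i=\log\frac{|E_n^i|}{|E_{n+1}^i|}\ge0 .$$
Each $E_n^i$ contains a ball of radius $s_i$, so
$$\sum_nV_n^i\le N\log(2/s_i)\le N^2i.\tag{15}$$
Passing from $E_n^i$ to $E_{n+1}^i$ removes the fraction $1-e^{-V_n^i}$ of a set of diameter at most $4$. Hence $\|c_{n+1}^i-c_n^i\|\le4V_n^i$. The first estimate follows from (15) and $\sum_i i2^{-i}=2$.

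Let $n\in J$. Then $0<\delta_n\le2=s_0$, so there is a unique $i\ge1$ with $s_i<\delta_n\le s_{i-1}$. Since $\ell_n(c_{n+1}^j)\le0$ for every $j$, we have $\ell_n(c_{n+1}^i)>-2^iM\delta_n$.

The affine function $\varphi=s_i-\ell_n$ is nonnegative on $E_{n+1}^i$, and its mean there is at most $(1+2^iM)\delta_n$. By Markov's inequality, the set
$$S=\{y\in E_{n+1}^i:\varphi(y)\le(2+2^{i+1}M)\delta_n\}$$
has volume at least $|E_{n+1}^i|/2$.

There is a point $p\in E_n^i$ with $\ell_n(p)=\delta_n+s_i$, that is, $\varphi(p)=-\delta_n$. Put $t=(2^{i+2}M)^{-1}$. The set $(1-t)p+tS$ lies in $E_n^i$, and on it
$$\varphi\le\big(-1+t(3+2^{i+1}M)\big)\delta_n<0 .$$
It is therefore disjoint from $E_{n+1}^i$, and so
$$V_n^i\ge\log(1+t^N/2)\ge t^N/4.$$
By (15), at most $4N^2i(2^{i+2}M)^N$ indices $n\in J$ correspond to a given $i$. Consequently,
$$\sum_{n\in J}\delta_n^2\le\sum_{i\ge1}s_{i-1}^2\cdot4N^2i(2^{i+2}M)^N=16N^2(16M)^N\sum_{i\ge1}i2^{-Ni}\le32N^2(16M)^N .$$
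□

**Theorem 5.2** *Let $K_1\supset K_2\supset\cdots$ be closed convex subsets of $\mathbb{R}^N$ that contain the origin. Let $0\le\theta_n\le\bar\theta<1$ and $\tau=1/(1-\bar\theta)$. If $x_0=x_1$ and $x_{n+1}=P_{K_n}(v_n)$, then*
$$\sup_n\|x_n\|\le U_N\|x_1\|,\qquad\sum_{n\ge1}\|g_{n+1}\|^2\le U_N^2\|x_1\|^2,$$
*where $U_N=\exp\big(3000N^2\tau^5(96\tau^2)^N\big)$.*

*Proof* If $x_1=0$, all iterates vanish. So assume $x_1\ne0$, and put $K_0=\mathbb{R}^N$.

*Step 1: an energy inequality.* Define
$$p_n=x_n+(t_n-1)d_n,\qquad D_n=\max_{1\le m\le n}\|p_m\|.$$
Then $p_1=x_1$, and $t_n=1+\theta_nt_{n+1}$ gives
$$p_{n+1}=p_n-t_{n+1}g_{n+1},\qquad v_n=\Big(1-\frac1{t_{n+1}}\Big)x_n+\frac{p_n}{t_{n+1}} .$$
By induction and (3), each of $\|x_n\|$, $\|v_n\|$, $\|x_{n+1}\|$ and $\|g_{n+1}\|$ is at most $D_n$. In particular, $D_{n+1}\le2\tau D_n$.

Put
$$\lambda_n=\frac{2\tau^2[\langle g_{n+1},x_n-x_{n+1}\rangle]_+}{D_{n+1}^2}.$$
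For $y\in K_n$, expand
$$\begin{aligned}\|p_n-y\|^2={}&\|p_{n+1}-y\|^2+2t_{n+1}\langle g_{n+1},x_{n+1}-y\rangle\\&+2t_{n+1}(t_{n+1}-1)\langle g_{n+1},d_{n+1}\rangle+t_{n+1}^2\|g_{n+1}\|^2 .\end{aligned}$$
Using (2) and $1\le t_{n+1}\le\tau$, we obtain
$$\|p_{n+1}-y\|^2\le\|p_n-y\|^2-2\langle g_{n+1},x_{n+1}-y\rangle-\|g_{n+1}\|^2+\lambda_nD_{n+1}^2.\tag{16}$$
The choice $y=0$ gives $D_{n+1}^2\le D_n^2+\lambda_nD_{n+1}^2$. Hence
$$1-D_n/D_{n+1}\le1-D_n^2/D_{n+1}^2\le\lambda_n.\tag{17}$$

*Step 2: a bound for $\sum\lambda_n$.* Let $Q_n=\mathbb{B}\cap D_n^{-1}K_{n-1}$. The sets $K_n$ are convex and contain the origin, and $D_n$ is nondecreasing. Hence $Q_{n+1}\subset Q_n$ and $x_n/D_{n+1}\in Q_n$. Put
$$h_n=\frac{\|g_{n+1}\|}{D_{n+1}},\qquad\ell_n(y)=\Big\langle\frac{g_{n+1}}{\|g_{n+1}\|},\ y-\frac{x_{n+1}}{D_{n+1}}\Big\rangle .$$
If $g_{n+1}=0$, let $\ell_n$ instead be any affine function with unit gradient that is nonpositive on $\mathbb{B}$. By (2), $\ell_n\le0$ on $Q_{n+1}$.

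Take $\delta_n$, $c_n$ and $J$ from Lemma 5.1 with $M=6\tau^2$. Then
$$\lambda_n=2\tau^2h_n[\ell_n(x_n/D_{n+1})]_+\le\tfrac13Mh_n\delta_n.\tag{18}$$
Let $\Phi_n=\|p_n/D_n-c_n\|^2\in[0,4]$. Apply (16) with $y=D_{n+1}c_{n+1}\in K_n$ and divide by $D_{n+1}^2$. This gives
$$\Phi_{n+1}\le\|p_n/D_{n+1}-c_{n+1}\|^2+2h_n\ell_n(c_{n+1})-h_n^2+\lambda_n .$$
The squared norm is $4$-Lipschitz on $2\mathbb{B}$. By (17), the first term on the right is therefore at most $\Phi_n+4\lambda_n+4\|c_{n+1}-c_n\|$. Adding $\lambda_n$ to both sides and using (18), we get
$$\lambda_n+\Phi_{n+1}-\Phi_n\le4\|c_{n+1}-c_n\|+\Big[2h_n\big(M\delta_n+\ell_n(c_{n+1})\big)-h_n^2\Big].$$
The expression in square brackets is nonpositive for $n\notin J$, and at most $M^2\delta_n^2$ for $n\in J$. Summing and applying Lemma 5.1 yields
$$\Lambda:=\sum_n\lambda_n\le4+32N^2+32N^2M^2(16M)^N\le33N^2M^2(16M)^N=1188N^2\tau^4(96\tau^2)^N .$$

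*Step 3: conclusion.* By (17),
$$\log\frac{D_{n+1}}{D_n}\le\frac{D_{n+1}}{D_n}\Big(1-\frac{D_n}{D_{n+1}}\Big)\le2\tau\lambda_n .$$
Thus $\|x_n\|\le D_n\le e^{2\tau\Lambda}\|x_1\|$. Summing (16) with $y=0$ now gives
$$\sum_n\|g_{n+1}\|^2\le(1+\Lambda e^{4\tau\Lambda})\|x_1\|^2\le e^{5\tau\Lambda}\|x_1\|^2 .$$
Since $e^{5\tau\Lambda/2}\le U_N$, the proof is complete. □

Combining the two sections gives the main result of the paper.

**Theorem 5.3** *Let $\{\theta_n\}\subset[0,1)$ converge to $\theta\in(1/3,1)$, with $\theta_n>0$ for $n\ge3$. There exist $b_1,b_2,L_0,\varepsilon_0>0$, depending only on the parameters of Algorithm 1.1, with the following property. For each $L\ge L_0$ and $\varepsilon\in(0,\varepsilon_0]$, and all sufficiently large $N$,*
$$\exp(e^{b_1N})\le A_N(L)\le\exp(e^{b_2N}),\qquad\exp(e^{b_1N})\le I_N(L,\varepsilon)\le\exp(e^{b_2N}).$$
*The same bounds hold if $\mathcal P_N(L)$ is restricted to monotone mappings.*

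*Proof* A monotone mapping with $F(0)=0$ has the origin as a Minty solution. The lower bounds therefore follow from Theorems 4.5 and 4.6.

For the upper bounds, note that $\sup_n\theta_n<1$, and apply Theorem 5.2 with $K_n=C_1\cap\dots\cap C_n$. If the algorithm stops, extend the sequence of sets by repeating the last one. We obtain $A_N(L)\le U_N$. Lemma 3.2 then gives $I_N(L,\varepsilon)\le2+U_N^2/(a\varepsilon)^2$. □

*Remark 5.4* Theorem 5.2 makes no reference to $F$ or to the linesearch. After a translation, it bounds the iterates of Algorithm 1.1 for any feasible set and any multivalued mapping, provided that $x_0=x_1$, $\sup_n\theta_n<1$, the iterates are defined, and the half-spaces have a common point. When $C\ne\mathbb{R}^N$, the points $z_n$ may lie outside $C$. The last condition must then be checked separately, since the Minty inequality is assumed only on $C$.

## 6 Conclusion

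We have determined how the worst-case cost of Algorithm 1.1 depends on the dimension, for unconstrained Lipschitz problems with a Minty solution and a start from rest. With a constant inertial factor at most $1/3$, the cost is bounded independently of the dimension. With any constant factor in $(1/3,1)$, it is doubly exponential in the dimension, once the Lipschitz constant is large enough and the tolerance small enough. Monotonicity does not prevent this, and strong monotonicity does not prevent the doubly exponential growth of the iterates. The range of constant factors allowed by Izuchukwu and Shehu can thus be enlarged only by its endpoint if the guarantee is to be uniform in the dimension.

The lower bounds are asymptotic, and they say nothing about the small dimensions of the published experiments. We have not determined the best constant in the inner exponent. For $\theta_n\to1$, we have proved only the lower bound of Theorem 4.5.
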